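# Pruning Attacks: A Short Proof of the Complexity of Equivalence Properties for Bounded Security Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Privacy goals of cryptographic protocols are commonly stated as equivalences between processes of the applied pi calculus. Cheval, Kremer and Rakotonirina proved that trace equivalence, labelled (bi)similarity and the associated preorders are coNEXP-complete for processes without replication, when cryptography is described by a constructor-destructor subterm convergent rewriting system. Their upper bound rests on the analysis of a large constraint solver. We give a short proof that only involves concrete executions. If the attacker computes each message in a canonical way, every execution depends on few of these computations, and all the others can be replaced by fresh constants. This yields attacks of exponential size for all the relations at once. We also give short proofs of the matching lower bounds and of the corresponding results for the pure pi calculus without replication.

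**Keywords:** verification, cryptographic protocols, process equivalences, complexity.

## 1 Introduction

Symbolic verification studies security protocols against an attacker who controls the network and applies idealised cryptographic operations. Anonymity, unlinkability and ballot privacy are expressed in this setting by requiring that two processes be indistinguishable. Deciding this is delicate even for finitely many sessions, because every input ranges over infinitely many messages.

Cheval, Kremer and Rakotonirina [CKR18, CKR24] determined the complexity of the problem for bounded processes and constructor-destructor subterm convergent theories. They introduce a symbolic semantics, organise symbolic executions into a *partition tree*, and compute this tree by constraint solving. A termination analysis of the solver then bounds the size of attacks. The solver underlies their DeepSec tool. We show that the complexity theorem can be proved without it.

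### Contributions

We give a new proof of the whole theorem "complexity of equivalences" of [CKR24, Section 5], summarised in Table 1 and stated as Theorem 5.1.

| | Pure pi calculus | Constructor-destructor subterm convergent theories |
|---|---|---|
| trace inclusion, trace equivalence | $\Pi_2$-complete | coNEXP-complete |
| simulation, similarity, bisimilarity | PSPACE-complete | coNEXP-complete |

*Table 1. Complexity for processes without replication.*

**Upper bound.** An attack is a tree of exponentially many executions, in which only the attacker's computations, called *recipes*, are unbounded. We shrink them in three steps.

1. We well-order recipes so that the least recipe of a message never changes during an execution. It is also the same in all executions that the attacker has not yet told apart.
2. For one execution, we find a small set of recipes that must be kept. Any selection of the others can be replaced by fresh constants without affecting that execution.
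3. Since keeping more recipes does no harm, we keep the union of these sets over the whole attack.

The argument needs no symbolic semantics, unification, knowledge saturation or termination measure. Else branches need no separate treatment, and nondeterminism only affects the number of sets in the union.

**Lower bounds.** We reduce from formulas in conjunctive normal form, using dependency quantified formulas for coNEXP. This removes the need to simulate circuits by processes. The only external results used in the article are classical facts of complexity theory, listed in Section 2.4.

### Related Work

Shrinking an attack by removing what the protocol does not inspect goes back to the NP bound of Rusinowitch and Turuani for reachability [RT03]. Our Lemma 4.1 is a locality argument in that tradition; see [ACRT12, Lemma 3] for a close statement. Small distinguishing tests for subterm convergent theories are due to Abadi and Cortier [AC06].

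For active attackers, Hüttel decided framed bisimilarity in the finite spi calculus [Hüt02], and Baudet decided the equivalence of two constraint systems for subterm convergent theories [Bau05]. The work closest to ours in spirit is Chevalier and Rusinowitch's proof of Baudet's result through small witnesses [CR12]; see also [Che11], where constants stand for the irrelevant parts of an attack. These results on constraint systems compare one symbolic execution with another, which suffices for determinate processes without else branches [CCD13]. The typing result of [CCDD20] is another small-attack property for protocols without else branches. What we add is a pruning statement that holds for every larger set of kept recipes, and so applies to a whole tree of executions.

Several ideas come from [CKR24] itself. Its solver also uses one recipe per message and groups statically equivalent executions. Our coNEXP reduction keeps its encoding of choice by private channels, of valuations by binary trees, and of shape checks by testable hashes. Our PSPACE reduction uses the standard technique of defender's forcing [JS08].

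### Article Outline

Section 2 recalls the model. Section 3 describes attacks as finite trees that use minimal recipes. Section 4 shows how to prune the recipes of one execution. Section 5 derives the complexity results, and Section 6 concludes.

## 2 Model

We use the bounded applied pi calculus [ABF18] in the version of [CKR24].

### 2.1 Messages and cryptography

The signature has countably infinitely many public *constants* and finitely many *constructors* and *destructors*. Terms are built from these symbols, private *names* and variables. A *message* is a ground term without destructors.

Cryptography is described by a finite convergent rewriting system $\mathcal R$, assumed *constructor-destructor* and *subterm convergent*. That is, each rule has the form $g(\ell_1,\dots,\ell_k)\to r$, where $g$ is a destructor, the terms $\ell_i$ and $r$ contain neither destructors nor names, and $r$ is ground or a subterm of some $\ell_i$.

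A ground term $t=f(t_1,\dots,t_k)$ has a *value* $[\![t]\!]$, which is a message or the failure symbol $\bot$. Names and constants are the case $k=0$. If some $[\![t_i]\!]$ is $\bot$, so is $[\![t]\!]$. Otherwise, writing $m_i=[\![t_i]\!]$,

$$
[\![t]\!]=\begin{cases}
f(m_1,\dots,m_k)&\text{if $f$ is not a destructor,}\\
r\theta&\text{if $f(m_1,\dots,m_k)=\ell\theta$ for a rule $\ell\to r$,}\\
\bot&\text{otherwise.}
\end{cases}
$$

This is well defined by confluence. In the notation of [CKR24], $[\![t]\!]$ is $t{\downarrow}$ when $\mathsf{msg}(t)$ holds, and $\bot$ otherwise. We write $u\doteq v$ for $[\![u]\!]=[\![v]\!]\ne\bot$. The shape of the rules gives the following fact.

> $(*)$ Let $t=f(t_1,\dots,t_k)$. If a message $m$ is a subterm of $[\![t]\!]$, but of no $[\![t_i]\!]$ and of no ground right-hand side of $\mathcal R$, then $f$ is not a destructor and $m=[\![t]\!]$.

### 2.2 Protocols

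**Processes.** Bounded processes are generated by

$$R::=\mathbf 0\quad\big|\quad R_1\mid R_2\quad\big|\quad\mathsf{if}\ u=v\ \mathsf{then}\ R_1\ \mathsf{else}\ R_2\quad\big|\quad\overline u\langle v\rangle.R\quad\big|\quad u(x).R .$$

Bound variables are assumed pairwise distinct. A process is *positive* if all its else branches are $\mathbf 0$. The *pure pi calculus* is the case without constructors, destructors or rules.

**Attacker's knowledge.** A *frame* $\Phi=\{\mathsf{ax}_1\mapsto m_1,\dots,\mathsf{ax}_i\mapsto m_i\}$ records the messages output so far. A *recipe* $\xi$ is a term built from constants, constructors, destructors and the *axioms* $\mathsf{ax}_j$. Its value in $\Phi$ is $[\![\xi\Phi]\!]$, taken to be $\bot$ if $\xi$ uses an axiom outside the domain of $\Phi$.

**Operational semantics.** A *state* $(\mathcal P,\sigma,\Phi)$ consists of a set of occurrences of subprocesses of the initial process, a substitution of messages for the variables bound so far, and a frame. It represents the extended process $(\mathcal P\sigma,\Phi)$ of [CKR24], up to replacing terms by their values. A closed process $P$ is identified with $(\{P\},\emptyset,\emptyset)$.

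A step replaces one or two members of $\mathcal P$ as follows, where $i$ is the length of $\Phi$.

| Before | After | Action | Condition | Stored |
|---|---|---|---|---|
| $R_1\mid R_2$ | $R_1,R_2$ | $\tau$ | | |
| $\mathsf{if}\ u=v\ \mathsf{then}\ R_1\ \mathsf{else}\ R_2$ | $R_1$ if $u\sigma\doteq v\sigma$, otherwise $R_2$ | $\tau$ | | |
| $\overline u\langle v\rangle.R_1,\ u'(x).R_2$ | $R_1,R_2$ | $\tau$ | $u\sigma\doteq u'\sigma$, $[\![v\sigma]\!]\neq\bot$ | $x\mapsto[\![v\sigma]\!]$ |
| $u(x).R$ | $R$ | $\xi(\zeta)$ | $\xi\Phi\doteq u\sigma$, $[\![\zeta\Phi]\!]\ne\bot$ | $x\mapsto[\![\zeta\Phi]\!]$ |
| $\overline u\langle v\rangle.R$ | $R$ | $\overline\xi\langle\mathsf{ax}_{i+1}\rangle$ | $\xi\Phi\doteq u\sigma$, $[\![v\sigma]\!]\ne\bot$ | $\mathsf{ax}_{i+1}\mapsto[\![v\sigma]\!]$ |

The *recipes of an action* are $\xi$ and $\zeta$ for an input, $\xi$ for an output, and none for $\tau$. The *move* of a step is the set of one or two operator occurrences that it consumes. From a given state, a step is determined by its move and its action.

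A *run* is a sequence of steps, and its *trace* is its sequence of actions other than $\tau$. We write $A\xRightarrow{w}A'$ for a run with trace $w$, reading $\xRightarrow{\tau}$ as a possibly empty sequence of $\tau$ steps.

### 2.3 Security properties

A *test* is an equation $\xi=\zeta$ between recipes. It *holds* in $\Phi$ if $\xi\Phi\doteq\zeta\Phi$; in particular $\xi=\xi$ holds exactly when $\xi$ does not fail. A test *separates* two frames if it holds in exactly one of them. Two frames with the same domain are *statically equivalent*, written $\sim$, if no test separates them. We extend $\sim$ to states through their frames.

**Definition 2.1 (security relations).** *Trace inclusion* $A\sqsubseteq_tB$ holds if for every $A\xRightarrow{w}A'$ there is $B\xRightarrow{w}B'$ with $A'\sim B'$.

A *simulation* is a relation contained in $\sim$ such that, whenever it relates $A$ to $B$ and $A\xrightarrow{a}A'$, it relates $A'$ to some $B'$ with $B\xRightarrow{a}B'$. The largest simulation is $\sqsubseteq_s$, and the largest symmetric one is *bisimilarity* $\approx_b$.

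*Trace equivalence* $\approx_t$ and *similarity* $\approx_s$ require $\sqsubseteq_t$, respectively $\sqsubseteq_s$, in both directions.

Each of these five relations contains $\approx_b$ and is contained in $\sqsubseteq_t$.

### 2.4 Complexity and decision problems

For each relation, the decision problem takes $\mathcal R$ with its signature and two closed processes $P,Q$, and asks whether $P$ is related to $Q$.

**On sizes.** Input terms may be given as directed acyclic graphs (DAGs). We fix $n\ge2$, polynomial in the input size, that bounds the total number of operators of $P$ and $Q$, the total number of distinct subterms in $P$, $Q$ and $\mathcal R$, and all arities. A *protocol term* is a subterm of a term of $P$ or $Q$, or of a ground right-hand side of $\mathcal R$.

A run has at most $n$ steps, and there are at most $n^2$ moves. Hence at most

$$N=2(n^2+1)^n$$

runs from $P$ or $Q$ have any given trace.

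**Classical results.** We use that alternating polynomial time equals PSPACE [CKS81], and the following complete problems. In each, $\varphi$ is a propositional formula in conjunctive normal form (CNF).

- Truth of $\forall\vec x\,\exists\vec y.\,\varphi$ is $\Pi_2$-complete [Sto76, Wra76].
- Truth of $\forall x_1\exists y_1\cdots\forall x_p\exists y_p.\,\varphi$ is PSPACE-complete [SM73].
- A *dependency quantified Boolean formula* (DQBF) consists of $\varphi(x_1,\dots,x_p,y_1,\dots,y_q)$ and, for each $j$, a list $x_{j,1},\dots,x_{j,d_j}$ of variables among $\vec x$. It is true if there are Boolean functions $F_j$ such that $\varphi$ holds for all $\vec x$ when $y_j=F_j(x_{j,1},\dots,x_{j,d_j})$. Deciding this is NEXP-complete [PRA01]. Requiring CNF loses nothing, since each subformula can be named by a new $y_j$ depending on all of $\vec x$.

## 3 Structure of the decision procedure

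The procedure guesses a witness of non-equivalence and checks it. In this section we define witnesses and bound everything in them except their recipes.

### 3.1 Minimal recipes

Fix an enumeration of all symbols. We compare two recipes first by the number of occurrences of each axiom, the highest axiom on which they differ being decisive. Ties are broken by tree size, and then lexicographically in prefix notation. This is a well-order $<$ with three immediate properties.

- **(O1)** A strict subterm of a recipe is smaller than the recipe.
- **(O2)** Replacing a subterm by a smaller recipe gives a smaller recipe.
- **(O3)** A recipe with axioms among $\mathsf{ax}_1,\dots,\mathsf{ax}_i$ is smaller than every recipe containing a later axiom.

A recipe $\xi$ is *minimal for* $\Phi$ if the test $\xi=\xi$ holds in $\Phi$ and no test $\xi=\zeta$ with $\zeta<\xi$ does. Every message that the attacker can compute from $\Phi$ thus has exactly one minimal recipe.

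**Lemma 3.1 (properties of minimal recipes).** *Let $\Phi,\Psi$ be frames with the same domain.*

1. *If $\xi$ is minimal for $\Phi$, so are its subterms, and $\xi$ is minimal for every frame extending $\Phi$.*
2. *If $\Phi\sim\Psi$, they have the same minimal recipes.*
3. *If $\Phi\not\sim\Psi$, they are separated by a test $\xi=\zeta$ such that all strict subterms of $\xi$ and of $\zeta$ are minimal for both frames.*

*Proof.* Item 1 follows from (O2) and (O3). Item 2 holds because minimality is defined by tests.

For Item 3, take a separating test with $\zeta\le\xi$ and $(\xi,\zeta)$ lexicographically least. Let $\eta$ be a strict subterm of $\xi$ or $\zeta$. By (O1) we have $\eta<\xi$, so no test between recipes at most $\eta$ separates the frames. The recipe $\eta$ does not fail in the frame where $\xi=\zeta$ holds, hence it fails in neither. If it were not minimal for one frame, some test $\eta=\eta'$ with $\eta'<\eta$ would hold there, hence in both. By (O2), replacing $\eta$ by $\eta'$ would give a smaller separating test, after exchanging its sides if needed. ∎

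### 3.2 Witnesses of non-equivalence

A *position* is a pair $(\rho,\mathcal B)$, where $\rho$ is a run from one of $P,Q$ and $\mathcal B$ is a set of runs from the other, all with the same trace as $\rho$. Intuitively, $\rho$ is the attacker's run and $\mathcal B$ lists the answers still to be refuted. When we use a run as a state, we mean its last state.

**Definition 3.2 (witness).** A *witness* is a finite tree of positions. Its root is $(P,\{Q\})$, with empty runs, and each node $(\rho,\mathcal B)$ is justified by one of these rules.

- **Stop.** $\mathcal B=\emptyset$, and the node is a leaf.
- **Test.** A specified test separates the frames of $\rho$ and of some $\pi\in\mathcal B$. The child is $(\rho,\mathcal B\setminus\{\pi\})$.
- **Step.** The child is $(\rho',\mathcal B')$, where $\rho'$ extends $\rho$ by one step with action $a$, and $\mathcal B'$ consists of all extensions of runs of $\mathcal B$ by $\xRightarrow{a}$.
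- **Split.** The children are the positions $(\rho,\{\pi\})$ for $\pi\in\mathcal B$.
- **Swap.** $\mathcal B=\{\pi\}$, and the child is $(\pi,\{\rho\})$.

A witness *against* $\sqsubseteq_t$ may use the first three rules, one against $\sqsubseteq_s$ the first four, and one against $\approx_b$ all five.

A witness is *normal* if the recipes of each Step are minimal for all frames of its node, and each Test is as in Lemma 3.1(3) for the two frames concerned.

**Proposition 3.3 (characterisation by witnesses).** *Let $\preceq$ be one of $\sqsubseteq_t,\sqsubseteq_s,\approx_b$. If there is a witness against $\preceq$, then $P\not\preceq Q$. Conversely, if $P\not\preceq Q$, there is a normal witness against $\preceq$ with $N^{O(n)}$ nodes.*

*Proof.* For $\sqsubseteq_s$ and $\approx_b$, call $(\rho,\mathcal B)$ *winning* if $\rho\not\preceq\pi$ for all $\pi\in\mathcal B$. For $\sqsubseteq_t$, call it winning if there is a continuation $\rho\xRightarrow{w}A$ such that no $\pi\in\mathcal B$ has a continuation $\pi\xRightarrow{w}B$ with $A\sim B$. The root is winning exactly when $P\not\preceq Q$.

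For each permitted rule, a node whose children are winning is winning. This follows from Definition 2.1, since a test that separates two frames also separates their extensions. The first claim follows.

For the converse, we expand a winning position by the following *round*. First use Test and Lemma 3.1(3) to remove every $\pi\not\sim\rho$ from $\mathcal B$. The position stays winning. If $\mathcal B$ is now empty, use Stop. Otherwise there are two cases.

▷ *Trace inclusion.* The unmatched continuation of $\rho$ has at least one step, because $\rho\sim\pi$ for some $\pi\in\mathcal B$. Apply Step with its first step. The child is winning.

▷ *Simulation or bisimilarity.* Apply Split. In each child $(\rho,\{\pi\})$ we have $\rho\sim\pi$ and $\rho\not\preceq\pi$. Since $\preceq$ is the largest (symmetric) simulation, some step of $\rho$, or possibly of $\pi$ in the case of $\approx_b$, has no answer leading to related states. Apply Swap if needed, and then Step with that step. The child is winning.

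In both cases, all frames of the node where Step is applied are statically equivalent. We can therefore replace each recipe of the action by the minimal recipe with the same value. This recipe is the same for all these frames, and the states reached do not change. Iterating rounds thus gives a normal witness.

A round creates $O(N)$ nodes and starts at most $N$ new rounds. Along a branch, each Step consumes a further operator of $P$ or $Q$, so there are at most $n+1$ rounds. ∎

## 4 Pruning the recipes of a run

### 4.1 Few minimal recipes start with a destructor

Call a recipe *composed* if its root is a constructor or a constant.

**Lemma 4.1 (locality).** *If a run from $P$ or $Q$ ends in $(\mathcal P,\sigma,\Phi)$, at most $n$ recipes are minimal for $\Phi$ and not composed.*

*Proof.* Let $V$ be the set of values $[\![t\sigma]\!]$ of the protocol terms $t$ whose variables are bound by $\sigma$. It has at most $n$ elements and contains all subterms of ground right-hand sides. It suffices to show that if a message $m\notin V$ has a recipe, then its minimal recipe is composed.

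Let $\xi$ be the least recipe whose value *contains* $m$ as a subterm. Suppose that $\xi$ is an axiom $\mathsf{ax}_i$. Consider the first step of the run that stores a message containing $m$. It occurs no later than the $i$-th output.

- If it stores the value of a protocol term, take a smallest subterm $t$ of that term whose value contains $m$. It is not a variable, since the values of variables were stored earlier. By $(*)$, $m=[\![t\sigma]\!]\in V$, a contradiction.
- Otherwise it is an input from the attacker. Its message has a recipe using only axioms before $\mathsf{ax}_i$. By (O3), this contradicts the choice of $\xi$.

So $\xi$ is not an axiom. By (O1), the values of its arguments do not contain $m$. By $(*)$, $\xi$ is composed and has value $m$, and it is then the minimal recipe of $m$. ∎

### 4.2 Masking messages

Let $H$ be a finite set of messages, and let $c_m$, for $m\in H$, be distinct constants that do not occur in $\mathcal R$. On messages without these constants, define the *masking* $\alpha$ by

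$$
\alpha(m)=\begin{cases}c_m&\text{if }m\in H,\\ f(\alpha(m_1),\dots,\alpha(m_k))&\text{if }m=f(m_1,\dots,m_k)\notin H,\end{cases}
$$

and put $\alpha(\bot)=\bot$. The map $\beta$ that replaces each $c_m$ by $m$ satisfies $\beta\circ\alpha=\mathrm{id}$. Hence **$\alpha$ is injective**.

The *footprint* of a ground term $u=f(u_1,\dots,u_k)$ collects the messages that its root operation builds or inspects.

- If $[\![u]\!]=\bot$, the footprint is empty.
- Otherwise, if $f$ is not a destructor, it is $\{[\![u]\!]\}$.
- Otherwise, fix a rule $f(\ell_1,\dots,\ell_k)\to r$ and a substitution $\theta$ with $\ell_i\theta=[\![u_i]\!]$ for all $i$. The footprint consists of the messages $s\theta$, for $s$ a non-variable subterm of $\ell_1,\dots,\ell_k$ or $r$.

A footprint has at most $n$ elements.

**Lemma 4.2 (masking commutes with evaluation).** *Let $u=f(u_1,\dots,u_k)$ be a ground term without the constants $c_m$, whose footprint is disjoint from $H$. If $[\![u_i']\!]=\alpha([\![u_i]\!])$ for all $i$, then $[\![f(u_1',\dots,u_k')]\!]=\alpha([\![u]\!])$.*

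*Proof.* If some $u_i$ fails, both sides are $\bot$. Assume that none does. If $f$ is not a destructor, then $[\![u]\!]\notin H$ and the claim is the definition of $\alpha$.

Suppose that $f$ is a destructor and $u$ does not fail. Take the rule and the substitution $\theta$ defining the footprint, and let $\theta'=\alpha\circ\theta$. As the footprint avoids $H$, induction on $s$ gives $\alpha(s\theta)=s\theta'$ for all subterms $s$ of $\ell_1,\dots,\ell_k,r$. So the same rule applies to the masked arguments and yields $r\theta'=\alpha(r\theta)$.

Suppose finally that $u$ fails. If a rule matched the masked arguments, applying $\beta$ would show that it matches the original ones, because $\mathcal R$ contains no $c_m$. So both sides are $\bot$. ∎

### 4.3 The key tool: pruning

Fix a finite set $\Xi$ of recipes closed under subterms, and a subset $X\subseteq\Xi$ of recipes to be used in tests. Choose distinct constants $c_\xi$, for $\xi\in\Xi$, that occur in none of $P,Q,\mathcal R,\Xi$.

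**Definition 4.3 (pruning).** Given a set $K\subseteq\Xi$ of recipes to keep, the *pruning* of $\xi\in\Xi$ is

$$
\xi^K=\begin{cases}c_\xi&\text{if }\xi\notin K,\\ f(\xi_1^K,\dots,\xi_k^K)&\text{if }\xi=f(\xi_1,\dots,\xi_k)\in K.\end{cases}
$$

Axioms and constants are the case $k=0$. The pruning $a^K$ of an action is obtained by pruning its recipes.

Pruning does not refer to a frame, so it can be applied to many runs at once.

A run from $P$ or $Q$ is *admissible* if the recipes of its actions belong to $\Xi$ and are minimal for the frame at which they are used. For such a run $\rho$, let $M_\rho$ be the set of recipes of $\Xi$ that are minimal for its last frame. By Lemma 3.1(1), $M_\rho$ is closed under subterms and contains all recipes used in $\rho$. Let $X_\rho$ be the set of recipes of $X$ whose strict subterms all belong to $M_\rho$.

**Proposition 4.4 (pruning one run).** *For each admissible run $\rho$ there is a set $K_\rho\subseteq\Xi$ of at most $(n+1)(2n+|X|)$ recipes such that the following hold for every $K$ with $K_\rho\subseteq K\subseteq\Xi$.*

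1. *There is a run $\rho^K$ with the same initial process and moves as $\rho$, and with pruned actions.*
2. *If the recipes of an action $a$ belong to $M_\rho$, a move is possible with action $a$ after $\rho$ if and only if it is possible with action $a^K$ after $\rho^K$.*
3. *For $\xi,\zeta\in X_\rho$, the test $\xi=\zeta$ holds after $\rho$ if and only if $\xi^K=\zeta^K$ holds after $\rho^K$.*

*Proof.* Let $\rho$ end in $(\mathcal P,\sigma,\Phi)$.

▷ *The recipes to keep.* Let $Y$ consist of $X_\rho$ and the recipes of $M_\rho$ that are not composed. By Lemma 4.1, $|Y|\le n+|X|$. Let $S$ be the union of the footprints of

- the terms $t\sigma$, for $t$ a non-variable protocol term whose variables are bound by $\sigma$;
- the terms $\xi\Phi$, for $\xi\in Y$ not an axiom.

Then $|S|\le n(2n+|X|)$. Define

$$K_\rho=Y\cup\{\xi\in M_\rho : [\![\xi\Phi]\!]\in S\}.$$

The size bound follows because distinct minimal recipes have distinct values.

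▷ *The masking.* Given $K\supseteq K_\rho$, let

$$H=\{[\![\xi\Phi]\!] : \xi\in M_\rho\setminus K\},$$

and let $\alpha$ mask each such message $[\![\xi\Phi]\!]$ by $c_\xi$. This is well defined, again because minimal recipes are unique, and $H\cap S=\emptyset$. Write $\sigma'=\alpha\circ\sigma$ and $\Phi'=\alpha\circ\Phi$. We claim that

$$[\![t\sigma']\!]=\alpha([\![t\sigma]\!])\quad\text{for all protocol terms $t$ with variables bound by $\sigma$,}\tag{1}$$

$$[\![\xi^K\Phi']\!]=\alpha([\![\xi\Phi]\!])\quad\text{for all }\xi\in M_\rho\cup X_\rho.\tag{2}$$

Equation (1) follows by induction on $t$ from Lemma 4.2, since $H\cap S=\emptyset$.

We prove (2) by induction on $\xi$. If $\xi\notin K$, then $\xi\in M_\rho$ and both sides equal $c_\xi$. If $\xi\in K$ is an axiom, (2) is the definition of $\Phi'$. Otherwise $\xi=f(\xi_1,\dots,\xi_k)\in K$ with all $\xi_i\in M_\rho$. By Lemma 4.2, it suffices to check that the footprint of $\xi\Phi$ avoids $H$.

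- If $\xi\in Y$, this footprint is contained in $S$.
- If $\xi\notin Y$, then $\xi$ is minimal and composed, so the footprint is $\{[\![\xi\Phi]\!]\}$. This message is not in $H$, because its only minimal recipe $\xi$ belongs to $K$.

▷ *Conclusion.* The semantics inspects protocol terms and recipes only by comparing their values with each other and with $\bot$, and it stores only such values. By (1), (2) and the injectivity of $\alpha$, every comparison has the same result in a state of $\rho$ as in its masked version with pruned recipes. This applies to intermediate states too: their substitutions and frames are restrictions of $\sigma$ and $\Phi$, and pruning introduces no axiom.

Masking all states of $\rho$ therefore gives a run $\rho^K$ ending in $(\mathcal P,\sigma',\Phi')$, which proves Item 1. The same comparisons in the last state give Items 2 and 3. ∎

**Example 4.5.** Take the rule $\mathsf{fst}(\langle x,y\rangle)\to x$, constants $c$ and $0$, and the process

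$$c(x).\,\mathsf{if}\ \mathsf{fst}(x)=0\ \mathsf{then}\ \overline c\langle0\rangle .$$

Suppose that the attacker sends $\langle0,\xi\rangle$, where $\xi$ is a huge term built from constants and constructors. The footprints of the terms of this process contain only $c$, $0$ and $\langle0,\xi\rangle$. Keeping these three recipes turns the input into $\langle0,c_\xi\rangle$. If another run of the attack looks inside $\xi$, it adds recipes to $K$, and the present run is unaffected.

## 5 Complexity

**Theorem 5.1 (complexity of equivalences).** *For bounded processes and constructor-destructor subterm convergent rewriting systems, deciding each of $\sqsubseteq_t$, $\approx_t$, $\sqsubseteq_s$, $\approx_s$ and $\approx_b$ is coNEXP-complete. For bounded processes of the pure pi calculus, $\sqsubseteq_t$ and $\approx_t$ are $\Pi_2$-complete, and $\sqsubseteq_s$, $\approx_s$ and $\approx_b$ are PSPACE-complete.*

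*The upper bounds hold with $\mathcal R$ part of the input and terms given as DAGs. The lower bounds hold for a fixed $\mathcal R$, positive processes and terms given as trees.*

### 5.1 Complexity upper bounds

The three classes are closed under intersection, so it suffices to treat $\sqsubseteq_t$, $\sqsubseteq_s$ and $\approx_b$. Let $\preceq$ be one of these.

**Proposition 5.2 (witness of exponential size).** *If $P\not\preceq Q$, there is a witness against $\preceq$ whose number of nodes and total DAG size of recipes are $2^{O(n^2\log n)}$.*

*Proof.* By Proposition 3.3, take a normal witness with $W=N^{O(n)}$ nodes. Let $\Xi$ be the set of subterms of its recipes, and $X$ the set of the two sides of its tests, so that $|X|\le2W$.

Let $\mathcal E$ be the set of admissible runs whose trace is that of some node. Then $|\mathcal E|\le NW$, and by normality $\mathcal E$ contains every run of the witness. Put

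$$K=\bigcup_{\rho\in\mathcal E}K_\rho,\qquad\text{so that}\qquad|K|\le NW(n+1)(2n+2W).$$

Replace each run $\rho$ of the witness by $\rho^K$, and each recipe $\xi$ by $\xi^K$. Distinct runs in a set $\mathcal B$ stay distinct, since they differ by their moves. We check that the result is a witness.

Stop, Split and Swap are clearly preserved. Test is preserved by normality and Proposition 4.4(3), applied to the two runs concerned.

Consider a Step from $(\rho,\mathcal B)$ to $(\rho',\mathcal B')$ with action $a$. A run is determined by its initial process, moves and actions, so $\rho'^K$ extends $\rho^K$ by a step with action $a^K$. Now let $\pi\in\mathcal B$. Since $\tau$ steps do not change frames, all extensions of $\pi$ by $\xRightarrow{\tau}$ or $\xRightarrow{a}$ belong to $\mathcal E$. We may thus apply Proposition 4.4(2) one step at a time: a sequence of moves extends $\pi$ by $\xRightarrow{a}$ if and only if it extends $\pi^K$ by $\xRightarrow{a^K}$. Hence the prunings of the runs of $\mathcal B'$ are exactly the extensions that Step requires.

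Finally, every subterm of a pruned recipe is either $\xi^K$ for some $\xi\in K$, or a constant $c_\xi$. Such a constant is an argument of a subterm of the first kind, or one of the at most $2W$ recipes of the witness. There are thus at most $(n+1)|K|+2W=2^{O(n^2\log n)}$ distinct subterms. ∎

**Membership in coNEXP.** To establish $P\not\preceq Q$, guess a witness as in Proposition 5.2, giving runs by their moves and actions, and recipes by one DAG. Constants absent from the input can be renamed to have short identifiers. Then check the rule at each node, trying all of the at most $N$ sequences of moves in the case of Step.

To replay a run or a test, store messages in a maximally shared DAG that initially holds the ground right-hand sides of $\mathcal R$. Evaluating one node of a term or recipe adds at most one node to this DAG, and matching a rule takes polynomial time. The whole check therefore takes exponential time. It is correct by Propositions 3.3 and 5.2.

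**The pure pi calculus.** Here a recipe is a constant or an axiom. Static equivalence is decided in polynomial time by trying all tests between axioms and constants of the two frames. Constants absent from the current states are interchangeable, so each action only needs to choose among the axioms, the constants already present and two new ones.

Trace inclusion then says that for every run of $P$ of polynomial size, some run of $Q$ has the same trace and a statically equivalent frame. This is in $\Pi_2$.

For $\sqsubseteq_s$ and $\approx_b$, an alternating machine checks static equivalence, universally chooses a step (on either side for $\approx_b$), existentially chooses an answer, and repeats. At most $n$ steps can be chosen, so both problems are in PSPACE.

### 5.2 Complexity lower bounds

We fix constants $c,0,1$ and write $\mathbb B=\{0,1\}$. Omitted else branches and continuations are $\mathbf 0$.

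#### 5.2.1 Extensions of the calculus

Let $e_1,\dots,e_m$ be conjunctions of equalities, tested by nested conditionals; the empty conjunction is $\top$. Define

$$
\begin{aligned}
\mathsf{select}\ z\ \mathsf{from}\ \{e_i\mapsto t_i\}_{i\le m}.\,R\ &=\ (\mathsf{if}\ e_1\ \mathsf{then}\ \overline k\langle t_1\rangle)\mid\dots\mid(\mathsf{if}\ e_m\ \mathsf{then}\ \overline k\langle t_m\rangle)\mid k(z).R,\\
R_1+R_2\ &=\ \overline k\langle0\rangle\mid k(z_1).R_1\mid k(z_2).R_2,
\end{aligned}
$$

where $z_1,z_2$ are fresh and each occurrence of these constructs has its own name $k$, used nowhere else. The *outcomes* of a closed selection are the processes $R\{z\mapsto[\![t_i]\!]\}$ such that $e_i$ holds and $t_i$ does not fail. The outcomes of $R_1+R_2$ are $R_1$ and $R_2$.

**Lemma 5.3 (correctness of the encodings).** *Up to bisimilarity, selections and sums behave as primitive operators whose only transitions are $\tau$ steps to their outcomes.*

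*Proof.* A step that unfolds a parallel composition or resolves a conditional cannot be disabled, commutes with every other step and leaves the frame unchanged. Its source and target are therefore bisimilar. After all such steps, the construct consists of null processes and of inputs and outputs on $k$. No recipe has value $k$, so the only possible steps are the communications that release an outcome. After one of them, the rest of the construct is blocked forever. ∎

We reason with these primitive operators from now on, and use two abbreviations.

- $\mathsf{pick}\ z.\,R$ is the selection of $z$ from $\{\top\mapsto0,\top\mapsto1\}$.
- For a CNF $\psi$ over equalities, the guard $[\psi].R$ puts before $R$ one selection from $\{e_1\mapsto0,\dots,e_m\mapsto0\}$, of an unused variable, for each clause $e_1\vee\dots\vee e_m$. It is bisimilar to $R$ if $\psi$ holds, and to $\mathbf 0$ otherwise.

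Propositional literals $x$ and $\neg x$ are read as $x=1$ and $x=0$, and $x\in\mathbb B$ stands for the clause $x=0\vee x=1$. All these encodings are positive, use no constructor or destructor, and do not duplicate continuations. The reductions below therefore run in polynomial time.

#### 5.2.2 Lower bounds in the pure fragment

**Trace inclusion and equivalence.** Given $\forall\vec x\,\exists\vec y.\,\varphi$, let

$$
\begin{aligned}
P&=c(x_1)\cdots c(x_p).\,[\textstyle\bigwedge_i x_i\in\mathbb B].\,\overline c\langle0\rangle,\\
Q&=c(x_1)\cdots c(x_p).\,[\textstyle\bigwedge_i x_i\in\mathbb B].\,\mathsf{pick}\ y_1\cdots\mathsf{pick}\ y_q.\,[\varphi].\,\overline c\langle0\rangle.
\end{aligned}
$$

Both processes accept the same inputs. After them, $P$ can output exactly when $\vec x$ is Boolean, and $Q$ exactly when in addition some $\vec y$ satisfies $\varphi$. So $P\approx_tQ$ if the formula is true, and $P\not\sqsubseteq_tQ$ otherwise. Both problems are $\Pi_2$-hard.

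**Simulations.** Given $\forall x_1\exists y_1\cdots\forall x_p\exists y_p.\,\varphi$, we build one process that carries a Boolean flag $f_i$ from level to level. Let $g(1,z,y)=z$ and $g(0,z,y)=z\oplus y$. Let $\varphi'$ be $\varphi$ with the disjunct $f_{p+1}=1$ added to every clause. Define

$$
\begin{aligned}
G_{p+1}={}&[\varphi'].\,\overline c\langle0\rangle,\\
G_i={}&c(x_i).\,[x_i\in\mathbb B].\,\mathsf{pick}\ z_i.\ \overline c\langle0\rangle.\ c(y_i).\\
&\mathsf{select}\ f_{i+1}\ \mathsf{from}\ \{(f_i=b\wedge z_i=b'\wedge y_i=b'')\mapsto g(b,b',b'')\}_{b,b',b''\in\mathbb B}.\ G_{i+1}.
\end{aligned}
$$

Only $0$ is ever output on $c$, so frames play no role. Fix Boolean values for the variables $x_j,y_j$ with $j<i$, and write $G_i^b$ for the resulting instance of $G_i$ with $f_i=b$.

**Proposition 5.4 (correctness of the reduction).** *If $\forall x_i\exists y_i\cdots\forall x_p\exists y_p.\,\varphi$ is true for these values, then $G_i^1\approx_bG_i^0$. Otherwise $G_i^1\not\sqsubseteq_sG_i^0$.*

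*Proof.* We use downward induction on $i$. The process $G_{p+1}^1$ can always output, and $G_{p+1}^0$ can exactly when $\varphi$ holds. This settles $i=p+1$.

Let $i\le p$. A non-Boolean $x_i$ blocks both processes. For Boolean $x_i$, let $E(b_0,b_1)$ denote the following behaviour: output $0$, input $y_i$, then continue as $G_{i+1}^{b_{y_i}}$ if $y_i\in\mathbb B$ and block otherwise. After receiving $x_i$,

- $G_i^1$ chooses silently between $E(0,0)$ and $E(1,1)$;
- $G_i^0$ chooses silently between $E(0,1)$ and $E(1,0)$.

Suppose that the formula is true. By induction, for each $x_i$ there is a value $y$ of $y_i$ for which $G_{i+1}^1\approx_bG_{i+1}^0$. The bisimilarity class of $E(b_0,b_1)$ then does not depend on $b_y$. Both processes thus choose between the same classes, and they are bisimilar.

Suppose that it is false. By induction, for some $x_i$ we have $G_{i+1}^1\not\sqsubseteq_sG_{i+1}^0$ for both values of $y_i$. Let $G_i^1$ receive this $x_i$, choose $E(1,1)$ and output. To match the output, $G_i^0$ must commit to some $E(b_0,b_1)$ with $b_y=0$ for one value $y$. Now input $y$, reaching $G_{i+1}^1$. Every answer is simulated by $G_{i+1}^0$, so none simulates $G_{i+1}^1$. ∎

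Taking $P=G_1^1$ and $Q=G_1^0$ shows that $\sqsubseteq_s$, $\approx_s$ and $\approx_b$ are PSPACE-hard.

#### 5.2.3 Reduction of DQBF to process equivalence

**Term algebra.** Take constructors $\mathsf{node}/3$ and $\mathsf{box}/2$, and the five rules

$$
\begin{gathered}
\mathsf{bit}(\mathsf{node}(v,x,y))\to v,\qquad
\mathsf{sub}(\mathsf{node}(v,x,y),0)\to x,\qquad
\mathsf{sub}(\mathsf{node}(v,x,y),1)\to y,\\
\mathsf{check}(\mathsf{box}(\mathsf{node}(0,x,y),z))\to0,\qquad
\mathsf{check}(\mathsf{box}(\mathsf{node}(1,x,y),z))\to0 .
\end{gathered}
$$

They have the required shape, decrease size and do not overlap, so the system is convergent. Call a message *good* if it has the form $\mathsf{node}(b,m_0,m_1)$ with $b\in\mathbb B$. Fix a name $s$.

**Lemma 5.5 (opaque boxes).** *For a message $m$ without names, $\{\mathsf{ax}_1\mapsto\mathsf{box}(m,s)\}\sim\{\mathsf{ax}_1\mapsto s\}$ if and only if $m$ is not good.*

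*Proof.* If $m$ is good, the test $\mathsf{check}(\mathsf{ax}_1)=0$ separates the frames.

Otherwise, let $\gamma$ replace $s$ by $L=\mathsf{box}(m,s)$ in messages. No message has image $s$, so $s$ is the only preimage of $L$, and $\gamma$ is injective by induction. It commutes with constructors. It also commutes with destructors, failures included, because the left-hand sides are linear and none of their non-variable subterms matches $s$ or $L$. The value of any recipe in the first frame is therefore the image under $\gamma$ of its value in the second. Hence the same tests hold. ∎

**Construction.** Consider a DQBF, with the notation of Section 2.4. The attacker supplies each function $F_j$ as a decision tree $w_j$. The terms

$$t_{j,0}=w_j,\qquad t_{j,i}=\mathsf{sub}(t_{j,i-1},x_{j,i})\quad(1\le i\le d_j)$$

follow a path in this tree. For a clause $C$ of $\varphi$, let $e_C$ be the conjunction of equalities stating that all literals of $C$ are false, with $y_j$ read as $\mathsf{bit}(t_{j,d_j})$. Define

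$$
\begin{aligned}
D={}&\mathsf{pick}\ x_1\cdots\mathsf{pick}\ x_p.\\
&\mathsf{select}\ z\ \mathsf{from}\ \{e_C\mapsto s\}_{C\in\varphi}\cup\{\top\mapsto\mathsf{box}(t_{j,i},s)\}_{1\le j\le q,\ 0\le i\le d_j}.\ \overline c\langle z\rangle,\\
P={}&c(w_1)\cdots c(w_q).\,(D+\overline c\langle s\rangle),\\
Q={}&c(w_1)\cdots c(w_q).\,D .
\end{aligned}
$$

**Proposition 5.6 (correctness of the reduction).** *If the DQBF is true, then $P\not\sqsubseteq_tQ$. Otherwise $P\approx_bQ$.*

*Proof.* Suppose that functions $F_j$ make the formula true. Send as $w_j$ a complete binary tree with good nodes at depths $0,\dots,d_j$, whose labels at depth $d_j$ list the values of $F_j$. Then $P$ can output $s$. In $Q$ no condition $e_C$ ever holds, so every output is $\mathsf{box}(m,s)$ with $m$ good. By Lemma 5.5, $P\not\sqsubseteq_tQ$.

Suppose now that the formula is false, and fix any inputs $w_1,\dots,w_q$. They contain no names, since the frame is empty. We claim that $D\xRightarrow{\tau}O$ for some $O\approx_b\overline c\langle s\rangle$.

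▷ *Case 1: for every Boolean $\vec x$, all the $t_{j,i}$ evaluate to good messages.* The terms $\mathsf{bit}(t_{j,d_j})$ then define Boolean functions with the permitted dependencies. As the formula is false, some $e_C$ holds for some $\vec x$. So $D$ can reach $\overline c\langle s\rangle$.

▷ *Case 2: otherwise.* Choose $\vec x$, $j$ and then the least $i$ such that $t_{j,i}$ does not evaluate to a good message. This term does not fail, since either $i=0$ or $t_{j,i-1}$ has a good value. So $D$ can reach $\overline c\langle\mathsf{box}(m,s)\rangle$ with $m$ not good. By Lemma 5.5, this process is bisimilar to $\overline c\langle s\rangle$.

The claim gives $D+\overline c\langle s\rangle\approx_bD$. Indeed, $D$ answers the two steps of the sum by staying put and by moving to $O$, respectively. The sum answers any step of $D$ by first moving to $D$. As the inputs were arbitrary, $P\approx_bQ$. ∎

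All five relations lie between $\approx_b$ and $\sqsubseteq_t$, so all are coNEXP-hard. This completes the proof of Theorem 5.1.

## 6 Conclusion and future work

We have reproved the complexity theorem of [CKR24] for bounded processes and constructor-destructor subterm convergent theories. The upper bound comes down to a count: an attack involves exponentially many runs, and each run needs a number of recipes polynomial in the input size and in the number of tests.

The resulting procedure guesses a witness, and does not replace the DeepSec solver in practice. The shape of the rewriting system enters the size bound through the definition of values, fact $(*)$ and Lemma 4.2. It would be interesting to know which other equational theories admit analogues of these.

## References

- **[ABF18]** M. Abadi, B. Blanchet, C. Fournet. The applied pi calculus: mobile values, new names, and secure communication. *J. ACM* 65(1), 2018.
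- **[AC06]** M. Abadi, V. Cortier. Deciding knowledge in security protocols under equational theories. *Theoret. Comput. Sci.* 367, 2006.
- **[ACRT12]** T. Avanesov, Y. Chevalier, M. Rusinowitch, M. Turuani. Intruder deducibility constraints with negation. Decidability and application to secured service compositions. arXiv:1207.4871, 2012.
- **[Bau05]** M. Baudet. Deciding security of protocols against off-line guessing attacks. *ACM CCS*, 2005.
- **[CCD13]** V. Cheval, V. Cortier, S. Delaune. Deciding equivalence-based properties using constraint solving. *Theoret. Comput. Sci.* 492, 2013.
- **[CCDD20]** R. Chrétien, V. Cortier, A. Dallon, S. Delaune. Typing messages for free in security protocols. *ACM Trans. Comput. Log.* 21(1), 2020.
- **[Che11]** Y. Chevalier. Finitary deduction systems. arXiv:1105.1376, 2011.
- **[CKR18]** V. Cheval, S. Kremer, I. Rakotonirina. DEEPSEC: Deciding equivalence properties in security protocols, theory and practice. *IEEE S&P*, 2018.
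- **[CKR24]** V. Cheval, S. Kremer, I. Rakotonirina. DeepSec: Deciding equivalence properties for security protocols — improved theory and practice. *TheoretiCS* 3, article 4, 2024. arXiv:2211.03225.
- **[CKS81]** A. Chandra, D. Kozen, L. Stockmeyer. Alternation. *J. ACM* 28(1), 1981.
- **[CR12]** Y. Chevalier, M. Rusinowitch. Decidability of equivalence of symbolic derivations. *J. Automated Reasoning* 48(2), 2012.
- **[Hüt02]** H. Hüttel. Deciding framed bisimilarity. *INFINITY*, 2002.
- **[JS08]** P. Jančar, J. Srba. Undecidability of bisimilarity by defender's forcing. *J. ACM* 55(1), 2008.
- **[PRA01]** G. Peterson, J. Reif, S. Azhar. Lower bounds for multiplayer noncooperative games of incomplete information. *Comput. Math. Appl.* 41, 2001.
- **[RT03]** M. Rusinowitch, M. Turuani. Protocol insecurity with a finite number of sessions and composed keys is NP-complete. *Theoret. Comput. Sci.* 299, 2003.
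- **[SM73]** L. Stockmeyer, A. Meyer. Word problems requiring exponential time. *STOC*, 1973.
- **[Sto76]** L. Stockmeyer. The polynomial-time hierarchy. *Theoret. Comput. Sci.* 3, 1976.
- **[Wra76]** C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theoret. Comput. Sci.* 3, 1976.
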